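# One Round Suffices: A short proof of the primal-dual logarithmic regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the logarithmic regret bound of Kakade and Shalev-Shwartz [2008] for their primal-dual family of online strongly convex optimization algorithms. The proof covers every algorithm in the family and every norm, with the original constant. It consists of one chain of inequalities, whose only analytic ingredient is the one-round case of the theorem, proved here from the definition of strong convexity. The Euclidean bound and the general bound, which originally had separate proofs, both follow by substitution. Finally, the same chain shows that the learner need not know the curvature of a loss in advance.

## 1 Introduction

Strongly convex losses allow an online learner to reduce its regret from $O(\sqrt T)$ to $O(\log T)$ [Hazan et al., 2006]. Such losses arise whenever a convex loss is combined with a strongly convex regularizer, and many different updates exploit them. The aim of this paper is to explain, as briefly as we can, why a large family of these updates obeys the same bound.

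On round $t$ the learner picks a point $w_t$ in a convex set $S\subseteq\mathbb R^n$, and then pays $\ell_t(w_t)$ for a loss $\ell_t$ that it has not seen before. Its regret after $T$ rounds is
$$R_T=\sum_{t=1}^T\ell_t(w_t)-\inf_{u\in S}\sum_{t=1}^T\ell_t(u).$$
Kakade and Shalev-Shwartz [2008], henceforth KS, build on Shalev-Shwartz and Singer [2006] and study a learner that stores one dual vector for each past loss. After every round it may rewrite all of these vectors, provided that a dual objective ends up at least as high as after a subgradient step. Their main result is that every such learner satisfies
$$R_T\le\frac12\sum_{t=1}^T\frac{\|v_t\|_*^2}{\sigma_1+\dots+\sigma_t},$$
where $\sigma_t$ is the strong convexity of $\ell_t$ and $v_t$ is a subgradient observed on round $t$. Their Theorem 1 treats the Euclidean case by expanding squares. Their Theorem 2 treats general norms, using the smoothness of the Fenchel conjugate and a comparison of the conjugate at two scales.

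Parts of the family have since been analyzed in other ways. Orabona et al. [2015] treat the plain subgradient update, again through smoothness of the conjugate. The Strong FTRL Lemma of McMahan [2017, Lemma 5] and the regret equality of Orabona [2019, Lemma 7.1] give primal analyses of learners that minimize a running sum of losses or surrogates. Meunier and Hendrickx [2026, Sec. 4.4] reduce this argument to one display for sums of quadratic surrogates. Chen and Orabona [2023] let the learner choose the newest dual vector freely. These works are the closest to ours. In all of them a term stays fixed once it enters the sum, so their statements do not cover arbitrary revisions of old dual vectors. The original proof is the only one we know for the whole family.

We show that the whole family can be handled by a chain of inequalities as short as the one for Follow-The-Leader. The dual objective is the infimum of a strongly convex function lying below the cumulative loss. We never calculate this infimum. We evaluate the function at the point that was played, where its value contains the learner's loss and $v_t$ is a subgradient, and one elementary inequality does the rest.

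The ingredients are classical. The inequality goes back to Polyak [1963], and the telescoping is that of the Strong FTRL Lemma. Tracking the minimum of a lower model is familiar in offline optimization from estimate sequences [Nesterov, 2004], quadratic averaging [Drusvyatskiy et al., 2018] and approximate duality gaps [Diakonikolas and Orecchia, 2019]. Our contribution is the resulting proof of the full theorem.

Sec. 2 proves the one inequality we need. As a warmup, Sec. 3 recalls how it settles Follow-The-Leader. Sec. 4, which relies only on Sec. 2, proves both theorems of KS. Sec. 5 extends the argument to general lower models, and Sec. 6 compares it with the earlier proofs.

## 2 Mathematical Background

We write $a_{1:t}=\sum_{i=1}^t a_i$, and empty sums are zero. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a nonempty convex set $S$. The symbol $\inf F$ always means the infimum over $S$. The curvatures satisfy $\sigma_1>0$ and $\sigma_t\ge0$.

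A function $F:S\to\mathbb R$ is $s$-strongly convex if, for all $u,w\in S$ and $\alpha\in[0,1]$,
$$F(\alpha u+(1-\alpha)w)\le\alpha F(u)+(1-\alpha)F(w)-\tfrac s2\,\alpha(1-\alpha)\|u-w\|^2 .$$
For a real function $g$ with nonempty domain, $\lambda\in\partial g(w)$ means that $g(u)\ge g(w)+\langle\lambda,u-w\rangle$ throughout the domain. When functions are added, their strong convexity constants add, and so do their subgradients.

The conjugate of $g$ is $g^*(\lambda)=\sup_u\,(\langle\lambda,u\rangle-g(u))$, with $u$ ranging over the domain. The condition $\lambda\in\partial g(w)$ says exactly that $w$ attains this supremum. So, by definition,
$$\langle\lambda,u\rangle-g^*(\lambda)\le g(u),\qquad\text{with equality if }\lambda\in\partial g(u).\tag{1}$$

**Lemma 1** *Let $F:S\to\mathbb R$ be $s$-strongly convex with $s>0$, and let $v\in\partial F(w)$. Then*
$$\inf F\ \ge\ F(w)-\frac{\|v\|_*^2}{2s}.$$

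**Proof** Fix $u\in S$ and put $r=\|u-w\|$. For $\alpha\in(0,1)$, the subgradient inequality and strong convexity give
$$-\alpha r\|v\|_*\ \le\ F(\alpha u+(1-\alpha)w)-F(w)\ \le\ \alpha\big(F(u)-F(w)\big)-\tfrac s2\,\alpha(1-\alpha)r^2 .$$
Divide by $\alpha$ and let $\alpha\to0$. This yields $F(u)-F(w)\ge\frac s2r^2-r\|v\|_*\ge-\|v\|_*^2/(2s)$. ∎

## 3 Warmup: Follow-The-Leader in One Inequality

The argument in this section is known (see McMahan [2017] and Orabona [2019]). We include it because the general proof has the same shape.

Let each $\ell_t$ be $\sigma_t$-strongly convex, and put $P_t=\sum_{i<t}\ell_i$. Follow-The-Leader plays a minimizer $w_t$ of $P_t$. Since $0\in\partial P_t(w_t)$, any $v_t\in\partial\ell_t(w_t)$ is also a subgradient of $P_{t+1}$ at $w_t$. By Lemma 1,
$$\inf P_{t+1}\ \ge\ P_t(w_t)+\ell_t(w_t)-\frac{\|v_t\|_*^2}{2\sigma_{1:t}}\ \ge\ \inf P_t+\ell_t(w_t)-\frac{\|v_t\|_*^2}{2\sigma_{1:t}} .$$
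Summing over $t$ gives the regret bound, which is Corollary 1 of KS.

This argument leaves three freedoms unused. The function on the left can be replaced by any function whose infimum is at least as large. The inequality $P_t(w_t)\ge\inf P_t$ holds whether or not $w_t$ is a minimizer. And the final function only has to lie below the cumulative loss. These freedoms are enough to accommodate the entire primal-dual family.

## 4 A Direct Analysis of the Primal-Dual Algorithm

Let $f:S\to\mathbb R$ be $1$-strongly convex, and let $\ell_t=\sigma_tf+g_t$ with $g_t$ convex. The dual objective of KS is $\mathcal D_1=0$ and, for $t\ge1$,
$$
\begin{aligned}
\mathcal D_{t+1}(\lambda_1,\dots,\lambda_t)&=-\sigma_{1:t}\,f^*\!\left(-\frac{\lambda_{1:t}}{\sigma_{1:t}}\right)-\sum_{i=1}^tg_i^*(\lambda_i)\\
&=\inf_{u\in S}\Big[\sigma_{1:t}f(u)+\sum_{i=1}^t\big(\langle\lambda_i,u\rangle-g_i^*(\lambda_i)\big)\Big].
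\end{aligned}\tag{2}
$$
The second line just writes out the definition of $f^*$.

Figure 1 shows the algorithm. KS have two templates, which differ in the choice of a vector $\theta_t$. We leave this choice free, so that one proof covers both.

> FOR $t=1,\dots,T$:
>
> 1. Choose $\theta_t\in\mathbb R^n$ and play $w_t=\operatorname{argmax}_{u\in S}\,(\langle\theta_t,u\rangle-f(u))$.
> 2. Observe $\ell_t=\sigma_tf+g_t$ and pay $\ell_t(w_t)$.
> 3. Choose any $\lambda^{t+1}_1,\dots,\lambda^{t+1}_t$ such that, for some $\mu_t\in\partial g_t(w_t)$,
> $$\mathcal D_{t+1}(\lambda^{t+1}_1,\dots,\lambda^{t+1}_t)\ \ge\ \mathcal D_{t+1}(\lambda^t_1,\dots,\lambda^t_{t-1},\mu_t).$$

*Figure 1: The primal-dual template of KS, with a free choice of $\theta_t$.*

Step 1 says that $\theta_t\in\partial f(w_t)$. As in KS, the template presumes that the maximizer exists, as it does when $f$ is closed. They write it as $\nabla f^*(\theta_t)$. This is the same point, since by Eq. (1) the affine function $\langle\cdot,w_t\rangle-f(w_t)$ touches $f^*$ from below at $\theta_t$.

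**Theorem 1** *Every run of the algorithm in Figure 1 satisfies*
$$R_T\le\frac12\sum_{t=1}^T\frac{\|v_t\|_*^2}{\sigma_{1:t}},\qquad\text{where}\quad v_t=\sigma_{1:t}\,\theta_t+\lambda^t_{1:(t-1)}+\mu_t .\tag{3}$$
*In particular:*

*(a) If $\theta_t=-\lambda^t_{1:(t-1)}/\sigma_{1:t}$, then $v_t=\mu_t\in\partial g_t(w_t)$.*

*(b) If $\theta_1=0$ and $\theta_t=-\lambda^t_{1:(t-1)}/\sigma_{1:(t-1)}$ for $t>1$, then $v_t=\sigma_t\theta_t+\mu_t\in\partial\ell_t(w_t)$.*

**Proof** For $u\in S$ define
$$L_t(u)=\sigma_{1:(t-1)}f(u)+\sum_{i<t}\big(\langle\lambda^t_i,u\rangle-g_i^*(\lambda^t_i)\big),\qquad F_t(u)=L_t(u)+\sigma_tf(u)+\langle\mu_t,u\rangle-g_t^*(\mu_t).$$
By Eq. (2), Step 3 reads $\inf L_{t+1}\ge\inf F_t$. The function $F_t$ is $\sigma_{1:t}f$ plus an affine function of slope $\lambda^t_{1:(t-1)}+\mu_t$. Hence it is $\sigma_{1:t}$-strongly convex and $v_t\in\partial F_t(w_t)$. By the equality case of Eq. (1), $F_t(w_t)=L_t(w_t)+\ell_t(w_t)$. Lemma 1 therefore gives
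$$\inf L_{t+1}\ \ge\ \inf F_t\ \ge\ F_t(w_t)-\frac{\|v_t\|_*^2}{2\sigma_{1:t}}\ \ge\ \inf L_t+\ell_t(w_t)-\frac{\|v_t\|_*^2}{2\sigma_{1:t}} .\tag{4}$$
(Starting from $L_1=0$, this shows inductively that $\inf L_t>-\infty$, so all the conjugate values above are finite.) Sum over $t$ and use $L_{T+1}\le\sum_{t\le T}\ell_t$, which follows from Eq. (1). This proves Eq. (3). Parts (a) and (b) follow by substituting for $\theta_t$. ∎

If $\sigma_t\ge\sigma>0$ and $\|v_t\|_*\le G$ for all $t$, the bound is at most $\frac{G^2}{2\sigma}(1+\log T)$. It holds for every choice of subgradients $\mu_t$ that satisfy Step 3. These are also the subgradients used in the proofs of KS (see Appendix A).

We close the section by matching Theorem 1 with the original statements.

**Example 1 (General norms)** Part (a) is Theorem 2 of KS. The prediction is $w_t=\nabla f^*(-\lambda^t_{1:(t-1)}/\sigma_{1:t})$, and the bound involves only subgradients of $g_t$.

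**Example 2 (The Euclidean norm)** Take $S=\mathbb R^n$ and $f=\frac12\|\cdot\|_2^2$. Any $\sigma_t$-strongly convex loss has the required form, with $g_t=\ell_t-\sigma_tf$. Here $f^*=f$ and $w_t=\theta_t$, so rule (b) gives the template in Figure 2 of KS, and part (b) is their Theorem 1. Appending $\mu_t$ to the old dual vectors gives gradient descent, $w_{t+1}=w_t-v_t/\sigma_{1:t}$. Maximizing $\mathcal D_{t+1}$ over the newest dual vector, or over all of them, satisfies Step 3 for every $\mu_t\in\partial g_t(w_t)$.

**Example 3 (Curvature revealed after the prediction)** For general norms, KS assume that $\sigma_t$ is available before $w_t$ is chosen. Rule (b) does not use $\sigma_t$, and part (b) holds for every $f$ and every norm. The assumption can thus be dropped, with subgradients of $\ell_t$ in the bound, as in the Euclidean case.

## 5 Generalized lower models

The proof used $f$ and the dual vectors only to construct strongly convex functions below the cumulative loss. Any other construction works as well, and the losses need not share a common part $f$.

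**Definition 1** *A lower model for round $t$ is a $\sigma_{1:(t-1)}$-strongly convex function $L_t:S\to\mathbb R$ with $L_t\le\sum_{i<t}\ell_i$.*

**Theorem 2** *Let $L_1=0,L_2,\dots,L_{T+1}$ be lower models, and let $w_t$ minimize $L_t$. Suppose that for each $t\le T$ there is a $\sigma_t$-strongly convex function $m_t\le\ell_t$ with*
$$m_t(w_t)=\ell_t(w_t)\qquad\text{and}\qquad\inf L_{t+1}\ge\inf\,(L_t+m_t).$$
*Then $R_T\le\frac12\sum_{t=1}^T\|v_t\|_*^2/\sigma_{1:t}$ for any $v_t\in\partial m_t(w_t)\subseteq\partial\ell_t(w_t)$.*

**Proof** The function $F_t=L_t+m_t$ is $\sigma_{1:t}$-strongly convex. At $w_t$ it has value $L_t(w_t)+\ell_t(w_t)$ and subgradient $0+v_t$. So Eq. (4) holds, and we sum it as before. The inclusion holds because $m_t$ touches $\ell_t$ from below at $w_t$. ∎

## 6 Summary

We derived both regret theorems of KS from Lemma 1 and the chain in Eq. (4). The table shows what replaces each part of the original argument.

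| In KS | Here |
|---|---|
| Weak duality, through a Lagrangian with $T+1$ copies of the variable (Appendix A) | $L_{T+1}\le\sum_t\ell_t$ |
| Differentiability and smoothness of $f^*$ (Lemma 3, quoted without proof) | Its primal counterpart, Lemma 1, proved in one display |
| Comparison of $f^*$ at two scales (Lemma 4) | $L_t(w_t)\ge\inf L_t$ |
| Calculation of the dual increase for general norms (Lemma 5) | Evaluation of $F_t$ at $w_t$ |
| A second calculation for the Euclidean template (Lemma 2) | A different value of $\theta_t$ |

The argument also has fewer steps than the analysis of Chen and Orabona [2023], which frees only the newest dual vector. That analysis applies a regret equality to surrogate linear losses, converts the resulting minima to conjugates, and leaves stability terms to be bounded by a further lemma. Eq. (4) needs no surrogate game and never compares $w_t$ with $w_{t+1}$. The update enters only as an inequality between two numbers, so revising old dual vectors adds nothing to the proof.

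The one remaining analytic ingredient, Lemma 1, is itself the case $T=1$ of the theorem with a linear $g_1$ (Appendix B). Any proof of the theorem therefore proves it too. The passage from one round to $T$ rounds uses only definitions and a telescoping sum.

## A The choice of subgradient

The theorem statements of KS do not say which subgradient $v_t$ is meant. Their proofs use the one supplied by the update condition, as ours does. The following example shows that an arbitrary subgradient would not do, so Theorem 1 loses nothing by specifying it.

Take $S=\mathbb R$, $f(w)=w^2/2$, $T=2$, $\sigma_1=\sigma_2=1$, $g_1(w)=|w|$ and $g_2=0$. The best cumulative loss is $0$, and both rules play $w_1=0$. The choice $\lambda_1^2=\mu_1=1$ satisfies Step 3.

Under rule (a), $w_2=-1/2$ and the regret is $1/8$. The subgradients $0\in\partial g_1(w_1)$ and $0\in\partial g_2(w_2)$ would give the bound $0$.

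Under rule (b), $w_2=-1$ and the regret is $1/2$. The subgradients $0\in\partial\ell_1(w_1)$ and $-1\in\partial\ell_2(w_2)$ would give the bound $1/4$.

## B Lemma 1 is the one-round case

Let $F$, $s$, $w$ and $v$ be as in Lemma 1. Set
$$f=\frac{F-\langle v,\cdot\rangle}{s},\qquad\sigma_1=s,\qquad g_1=\langle v,\cdot\rangle .$$
Then $\ell_1=F$, and $f$ is $1$-strongly convex with unique minimizer $w$. Rule (a) has $\theta_1=0$ and so plays $w_1=w$. The choice $\lambda^2_1=\mu_1=v$ satisfies Step 3. For $T=1$, the regret bound now reads $F(w)-\inf F\le\|v\|_*^2/(2s)$, which is Lemma 1.
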